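# Reward-biased posterior learning attains the exact performance frontier in risk-sensitive control of diffusions on compact state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning for a controlled diffusion with unknown drift under a multiplicative (risk-sensitive) criterion. This includes the mean–variance objective with a fixed Lagrange multiplier and bounded exposure. The agent learns along one trajectory, and the actions may determine what can be learned. We assume compact state and action spaces, known nondegenerate noise, a known cost, and bounded coefficients that are continuous and Lipschitz in the state. For an arbitrary class of such drifts, we determine exactly which long-run cost rates a single policy can guarantee in all models at once. The answer is a family of linear inequalities. Each comes from an ergodic HJB equation in which the variance of the drift across models acts as an exploration reward. The frontier is attained by deterministic policies guided by a tempered, reward-biased posterior. With $K$ models and horizon $T$, every learning algorithm is matched by such a policy in all models, up to $O(\sqrt{T\log K})$ in logarithmic cost. We deduce the exact minimax regret rate, a necessary and sufficient condition for a self-optimizing policy to exist, and closed forms for mean–variance investors who move prices or observe only their own wealth.

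## 1 Introduction

The continuous-time mean–variance problem is explicitly solvable when the market is known (Zhou and Li, 2000). When the drift is unknown, the entropy-regularized framework of Wang, Zariphopoulou and Zhou (2020) leads to implementable reinforcement learning (RL) methods; see Wang and Zhou (2020), Szpruch, Treetanthiploet and Zhang (2024), and Huang, Jia and Zhou (2024). The randomization in this framework does not respond to what the agent has learned. For a small investor it also produces no information (Au, 2026).

Chen, Yu and Zhao (2026) propose to guide exploration by the Bayesian posterior instead. They tilt the posterior toward favorable parameters through a Kullback–Leibler (KL) penalty, and they keep the multiplicative structure of the mean–variance value. The tilt follows the reward-biased maximum likelihood principle of Kumar and Becker (1982) and Mete et al. (2021). Their analysis concerns a small investor in a Black–Scholes market and evaluates the policy obtained after training.

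This raises three questions. Is posterior-guided, reward-biased learning optimal among all learning algorithms? How should the bias and the temperature be chosen? What happens when actions do affect information, which is the situation reward bias was invented for? We answer these questions for multiplicative criteria that charge the agent for the entire trajectory, including the learning phase.

For the ordinary average cost, learning is free in the long run. Mandl (1974) proved this under an identifiability condition. Borkar and Varaiya (1979) exhibited the closed-loop identification failure that can occur without that condition, and Kumar and Becker (1982) overcame it for finite classes of Markov chains by reward bias. A multiplicative criterion is different. Misleading data have exponentially small probability, but acting on them can have an exponentially large cost.

Risk-sensitive control of a known model is well understood (Fleming and McEneaney, 1995; Biswas and Borkar, 2023). For unknown models, Duncan, Pasik-Duncan and Stettner (2001) construct adaptive procedures that settle on a nearly optimal control after a learning phase. Fei et al. (2020) bound a sum of certainty equivalents of separate episodes, which does not place the risk of learning inside the exponential. That this risk matters is visible in the regret tails of bandit algorithms (Fan and Glynn, 2021) and in the extreme behavior of long-horizon Bayesian investors (Bäuerle and Grether, 2017). We are not aware of an earlier exact description of what is achievable when actions affect information.

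Our results hold under the compactness, ellipticity and boundedness conditions of Section 2.

- First, we characterize all achievable cost rates. A function $r$ of the model can be guaranteed by a single policy if and only if $\sum_\theta\pi(\theta)r(\theta)\ge g(\pi)$ for every finitely supported probability $\pi$. Here $g(\pi)$ is the value of a fully observed ergodic control problem. No identifiability, parametric structure or entropy bound is required (Theorem 3).

- Second, we show that reward-biased posteriors suffice. For $K$ models, the costs of any algorithm are matched in all models, up to $O(\sqrt{T\log K})$ on the logarithmic scale, by one member of an explicit family (Theorem 4). The bias is the target $r$, and the temperature is of order $\sqrt{T/\log K}$.

- Third, we obtain the exact minimax regret rate (Theorem 6). Self-optimizing policies exist precisely when $g$ satisfies a Jensen inequality. The inequality fails whenever a model has a better alternative that cannot be detected under its optimal actions. Thus the Kumar–Becker theorem has no risk-sensitive counterpart (Proposition 7).

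- Fourth, we solve two mean–variance examples. With known linear price impact, learning is free in the long run exactly when the normalized impact is at least $1/2$. An investor in $m$ assets who observes only wealth can guarantee the fraction $1/(2m)$ of the oracle rate, up to an arbitrarily small loss, and no more (Propositions 8 and 9).

The proofs use several known ideas. The lower bound is Hölder's inequality, as in Rényi bounds for risk-sensitive functionals (Atar, Chowdhary and Dupuis, 2015). The upper bound follows the approachability principle of Blackwell (1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2006); Shimkin and Shwartz (1993) treat approachability with a Markov state. Tempered, optimistic posteriors appear in Zhang (2022). Our regret formula has the "regret minus information" shape of the decision–estimation coefficient of Foster et al. (2021), whose upper and lower bounds for expected regret do not match exactly. The step specific to this paper is to include the log-likelihoods in the vector payoff, which makes the two bounds meet.

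Section 2 formulates the problem. Section 3 introduces the HJB equation and the lower bound. Section 4 gives the algorithm and its analysis, Section 5 treats mean–variance investors, and Section 6 concludes. All proofs are in the Appendix.

## 2 Learning under a Multiplicative Criterion

### 2.1 Model and Policies

Let $\mathbb M$ be a compact connected smooth manifold without boundary, such as a torus, a sphere or a single point. The agent observes an $\mathbb R^d$-valued process $Z$, which drives the state by

$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dZ^i_t .$$

The vector fields are smooth and known, and $V_1,\dots,V_d$ span every tangent space. Put $\mathcal L=V_0+\frac12\sum_iV_i^2$ and $Df=(V_1f,\dots,V_df)$, so that $df(X_t)=\mathcal Lf\,dt+Df\cdot dZ_t$.

Actions take values in a compact metric space $U$. In model $\theta\in\Theta$,

$$dZ_t=\beta_\theta(X_t,u_t)\,dt+dW_t,$$

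where $W$ is a Brownian motion. The agent wishes to minimize

$$J^u_T(\theta)=\mathbb E_\theta\big[e^{I_T}\big],\qquad I_T=\int_0^Tc(X_t,u_t)\,dt+\int_0^Th(X_t,u_t)\cdot dZ_t .$$

The functions $c,h$ and the class $\{\beta_\theta\}_{\theta\in\Theta}$ are known, and $\theta$ is not. Horizons $T$ are positive integers.

**Assumption 1.** The functions $c$, $h$ and $\beta_\theta$ are continuous on $\mathbb M\times U$, Lipschitz in $x$ uniformly in $u$, and bounded in norm by a constant $L$.

This assumption is in force throughout. We write $\|\theta-\theta'\|=\sup|\beta_\theta-\beta_{\theta'}|$. Unless stated otherwise, $C$ denotes constants depending only on $L$, $\mathbb M$ and the vector fields. When $\mathbb M$ is a point, they depend only on $L$.

We use the weak formulation. Under a reference probability $\mathbb P_0$, the process $Z$ is a Brownian motion. A *policy* is any $U$-valued process that is progressively measurable for the filtration $(\mathcal F_t)$ generated by $Z$ and an independent random seed. This covers model-free, model-based and randomized algorithms. On $\mathcal F_t$, the law $\mathbb P_\theta$ has density

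$$\Lambda^\theta_t=\exp\Big\{\int_0^t\beta_\theta\cdot dZ-\frac12\int_0^t|\beta_\theta|^2ds\Big\}.$$

Consequently,

$$J^u_T(\theta)=\mathbb E_0\big[e^{\ell^\theta_T}\big],\qquad \ell_t^\theta:=\log\Lambda^\theta_t+I_t. \tag{1}$$

### 2.2 Classical Benchmarks

The case $h=0$ is the usual risk-sensitive control problem. The term $h\cdot dZ$ brings in homogeneous quadratic problems.

*Mean–variance selection.* Let $Z$ be the normalized excess returns, $w$ a fixed Lagrange multiplier, and $Y$ discounted wealth minus $w$, with $Y_0\neq0$. The normalized position $-u_tY_t$ gives $dY_t=-Y_tu_t\cdot dZ_t$. Hence

$$J_T^u(\theta)=\mathbb E_\theta[Y_T^2]/Y_0^2,\qquad c=-|u|^2,\quad h=-2u. \tag{2}$$

The state $X$ represents market factors, and the drift may depend on the exposure $u$. The model of Chen, Yu and Zhao (2026), with bounded exposure, is the case where $\mathbb M$ is a point and $\beta_\rho\equiv\rho$.

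*Mean-square stabilization.* Consider $d\xi=(A_\theta\xi+|\xi|B_\theta u)\,dt+|\xi|\,dW$ in $\mathbb R^d$, $d\ge2$. Take $dZ=d\xi/|\xi|$ and let $X=\xi/|\xi|$, which lives on the sphere. Then $J^u_T(\theta)=\mathbb E_\theta|\xi_T|^2/|\xi_0|^2$, with $h=2x$ and $c=d-2$.

## 3 Posterior-Weighted Ergodic Control

### 3.1 The HJB Equation

Let $\mathcal P(\Theta)$ be the set of finitely supported probabilities on $\Theta$. For $\pi\in\mathcal P(\Theta)$, write $\pi[f]=\sum_\theta\pi(\theta)f(\theta)$, and let

$$\beta_\pi=\pi[\beta],\qquad v_\pi=\pi\big[|\beta-\beta_\pi|^2\big]$$

be the mean and variance of the drift. Both are functions of $(x,u)$. Define

$$H_\pi(x,u,p)=c+\beta_\pi\cdot(h+p)+\tfrac12|h+p|^2-\tfrac12v_\pi,$$

and consider the ergodic equation

$$\mathcal L\phi(x)+\min_{u\in U}H_\pi\big(x,u,D\phi(x)\big)=g. \tag{3}$$

This is the risk-sensitive HJB equation for the averaged drift, with the running cost lowered by $v_\pi/2$. It rewards states and actions at which the models disagree. Fix a point $x_*\in\mathbb M$.

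**Lemma 1.** *Equation (3) has a unique solution $(g(\pi),\phi_\pi)\in\mathbb R\times C^2(\mathbb M)$ with $\phi_\pi(x_*)=0$. It satisfies $|g(\pi)|+\|\phi_\pi\|_{C^1}\le C$ and*

$$|g(\pi)-g(\pi')|+\|\phi_\pi-\phi_{\pi'}\|_{C^1}\le C\big(\|\beta_\pi-\beta_{\pi'}\|_\infty+\|v_\pi-v_{\pi'}\|_\infty\big). \tag{4}$$

The right side of (4) is at most $C\|\pi-\pi'\|_1$. It is also at most $C\sum_ip_i\|\theta_i-\theta_i'\|$ when $\pi=\sum_ip_i\delta_{\theta_i}$ and $\pi'=\sum_ip_i\delta_{\theta'_i}$.

For $\pi$ supported in a fixed finite set, (4) makes $H_\pi(x,u,D\phi_\pi(x))$ jointly continuous in $(\pi,x,u)$. We may therefore choose a minimizer $u_\pi(x)$ in (3) that is jointly Borel. For point masses we write $g(\theta)$, $\phi_\theta$, $u_\theta$ and $H_\theta$.

### 3.2 A Lower Bound for All Algorithms

**Theorem 1.** *For every policy $u$, every $\pi\in\mathcal P(\Theta)$ and every $T$,*

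$$\pi\big[\log J^u_T\big]\ge Tg(\pi)-C. \tag{5}$$

*Moreover, the feedback $u_\theta(X_t)$ satisfies $\log J_T(\theta)\le Tg(\theta)+C$.*

Thus $g(\theta)$ is the optimal rate for an oracle who knows $\theta$. Each mixture $\pi$ imposes a further constraint, which links the performance of one policy in different models. The next section shows that there are no other constraints.

## 4 Reward-Biased Learning Algorithm and Performance Analysis

### 4.1 The Algorithm

**Algorithm 1.** The inputs are a finite set $\Theta_0\subset\Theta$, a prior $\mu$ with full support on $\Theta_0$, a bias $r:\Theta_0\to\mathbb R$, and $\eta\in(0,1]$. For $n=0,1,2,\dots$:

1. Compute the weights $\pi_n(\theta)\propto\mu(\theta)\big(\Lambda^\theta_n\,e^{-nr(\theta)}\big)^\eta$.
2. Solve (3) with $\pi=\pi_n$.
3. Apply $u_t=u_{\pi_n}(X_t)$ for $t\in[n,n+1)$.

If $p_n\propto\mu\,(\Lambda_n)^\eta$ denotes the tempered posterior, then

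$$\pi_n=\arg\min_q\Big\{n\,q[r]+\eta^{-1}D_{\mathrm{KL}}(q\,\|\,p_n)\Big\}.$$

So $\pi_n$ is a KL-anchored tilt of the kind proposed by Chen, Yu and Zhao (2026), at temperature $1/\eta$. The algorithm draws no random numbers and does not use the true parameter. Exploration comes from the bias and from the term $v_\pi/2$.

Put $\kappa(\pi)=\sum_\theta\pi(\theta)(1-\pi(\theta))\in[0,1]$.

**Theorem 2.** *Suppose $\max r-\min r\le b$. There is a constant $C_b$, depending only on $b$ and the data that determine $C$, such that Algorithm 1 satisfies*

$$\log J_T(\theta)\le Tr(\theta)+\frac1\eta\log\frac1{\mu(\theta)}+T\max_{\pi\in\mathcal P(\Theta_0)}\big\{g(\pi)-\pi[r]+C_b\,\eta\,\kappa(\pi)\big\}+C \tag{6}$$

*for every initial state, every $T$ and every $\theta\in\Theta_0$.*

The constants do not depend on the number of models or on how well the models can be distinguished. Adding a constant to $r$ changes neither the algorithm nor the bound.

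### 4.2 The Performance Frontier

Call $r:\Theta\to\mathbb R$ *achievable* if there is one policy $u$ with

$$\limsup_{T\to\infty}\frac1T\log J_T^u(\theta)\le r(\theta)\qquad\text{for every }\theta\in\Theta .$$

**Theorem 3.** *Let $\Theta$ be any class satisfying Assumption 1. A function $r$ is achievable if and only if*

$$\pi[r]\ge g(\pi)\qquad\text{for every }\pi\in\mathcal P(\Theta). \tag{7}$$

*Every achievable $r$ is achieved by a deterministic policy that restarts Algorithm 1 on epochs of doubling length.*

Theorem 3 reduces the learning problem to fully observed control problems on the original state space. For example, the best rate that can be guaranteed uniformly over $\Theta$ is $\sup_\pi g(\pi)$. In the stabilization problem of Section 2.2, a uniform exponential mean-square decay rate is therefore attainable if and only if this number is negative.

For finite classes the conclusion holds at every horizon.

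**Theorem 4.** *Suppose $|\Theta|=K\ge2$, and fix $T$ and any policy $u$. Run Algorithm 1 with the uniform prior, $r=T^{-1}\log J^u_T$ and $\eta=\min\{1,\sqrt{\log K/T}\}$. Its cost satisfies*

$$\log J_T(\theta)\le\log J^u_T(\theta)+C\sqrt{T\log K}\qquad\text{for every }\theta\in\Theta .$$

Up to this remainder, reward-biased posterior policies form a complete class. Whatever trade-off between models an algorithm makes, the same trade-off is obtained by choosing the bias. In particular, randomized actions cannot improve any exponential rate.

The next result shows that the remainder in (6) cannot be improved in general by any policy.

**Proposition 5.** *For all large $T$, there is a mean–variance problem with $\mathbb M$ a point, $L=2$ and $K=T^2$ models in which $r\equiv-1/2$ satisfies (7), but every policy has*

$$\max_\theta\log J_T^u(\theta)\ge-\tfrac12T+\tfrac12\sqrt{T\log K}.$$

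### 4.3 Regret and Self-Optimization

Define the regret of a policy and the constant $\mathcal R$ by

$$\mathrm{Reg}^u_T(\theta)=\log J^u_T(\theta)-\inf_{u'}\log J^{u'}_T(\theta),\qquad \mathcal R=\sup_{\pi\in\mathcal P(\Theta)}\Big\{g(\pi)-\sum_\theta\pi(\theta)g(\theta)\Big\}\ge0 .$$

A policy is *self-optimizing* if $\mathrm{Reg}^u_T(\theta)=o(T)$ for every $\theta$.

**Theorem 6.**

*(i) We have $\min_u\sup_\theta\limsup_TT^{-1}\mathrm{Reg}^u_T(\theta)=\mathcal R$. In particular, a self-optimizing policy exists if and only if $\mathcal R=0$.*

*(ii) If $\Theta$ contains an $\varepsilon$-net of size $N$, then for every $T$,*

$$T\mathcal R-C\le\inf_u\sup_\theta\mathrm{Reg}^u_T(\theta)\le T\mathcal R+C\big(1+\varepsilon T+\sqrt{T\log N}\big).$$

*(iii) Suppose $|\Theta|=K$ and, for some $\delta\in(0,1]$,*

$$g(\pi)\le\sum_\theta\pi(\theta)g(\theta)-\delta\kappa(\pi)\qquad\text{for all }\pi. \tag{8}$$

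*Then one policy has regret at most $C(1+\delta^{-1}\log K)$ in every model and at every horizon.*

The upper bounds in (ii) and (iii) use the bias $r(\theta)=g(\theta)$. This is the bias of Kumar and Becker (1982), with a weight that grows linearly in time. The algorithm does not need to know $\mathcal R$.

The sign of $\mathcal R$ is closely tied to the classical identification problem.

**Proposition 7.**

*(i) Suppose $g(\theta')<g(\theta)$, and $\beta_{\theta'}(x,u)=\beta_\theta(x,u)$ whenever $u$ minimizes $H_\theta(x,\cdot,D\phi_\theta(x))$. Then $\mathcal R>0$.*

*(ii) Suppose $\Theta$ is finite, $h=0$, and the running cost is $\gamma c$. Suppose also that for each pair of distinct models there is a state at which their drifts differ for every action. Then (8) holds for all sufficiently small $\gamma>0$.*

Part (i) describes the situation that reward bias resolves under the average-cost criterion. Under a multiplicative criterion it forces linear regret on every algorithm. Part (ii) shows that a Mandl-type identifiability condition gives bounded regret when risk sensitivity is weak.

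## 5 Mean–Variance Applications

In this section $\mathbb M$ is a point and the criterion is (2). Equation (3) becomes

$$g(\pi)=\min_u\big\{|u|^2-2u\cdot\beta_\pi(u)-\tfrac12v_\pi(u)\big\}. \tag{9}$$

The Sharpe ratio of terminal wealth satisfies $1+SR^2\ge1/J_T$, because $1/(1+SR^2)=\min_a\mathbb E[(1-aG)^2]$ for $G=1-Y_T/Y_0$. Upper bounds on $J_T$ are therefore Sharpe-ratio guarantees. Our lower bounds concern the objective with a fixed multiplier.

### Price impact

Consider one asset with $\beta_\theta(u)=\rho-\Gamma u$ and $\Gamma\ge0$. In this stylized model, impact depends on the relative exposure $u$. Let $U=[-R,R]$, and suppose $|\rho|<R$ throughout $\Theta$.

**Proposition 8.** *If $\Gamma$ is known and $\rho$ ranges over $[\rho_-,\rho_+]$, then*

$$\mathcal R=\frac{(\rho_+-\rho_-)^2}{8}\cdot\frac{(1-2\Gamma)_+}{1+2\Gamma}.$$

*If $(\rho,\Gamma)$ ranges over a bounded set with nonempty interior, then $\mathcal R>0$.*

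A known impact limits the positions worth taking, and at $\Gamma=1/2$ learning becomes free in the long run. An unknown impact always has a positive long-run price, however large the impact is.

### Learning from wealth alone

Consider $m$ assets with known covariance, no impact, and an unknown Sharpe vector $|\rho|\le R$. Exposures satisfy $|u|\le R$. Suppose the investor observes only her own wealth. The oracle attains $\log J_T=-|\rho|^2T$.

**Proposition 9.** *For every $\varepsilon>0$, one such investor achieves*

$$\limsup_{T\to\infty}\frac1T\log J_T(\rho)\le-\frac{|\rho|^2}{2m}+\varepsilon\qquad\text{for all }|\rho|\le R .$$

*Conversely, for every such investor, every $a\in[0,R]$ and every $T$, some $\rho$ with $|\rho|=a$ has $\log J_T(\rho)\ge-Ta^2/(2m)-C$.*

If all prices are observed, (9) gives the fraction $1/2$ in place of $1/(2m)$. Discarding the individual returns thus costs exactly a factor $m$ in the guaranteed rate.

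## 6 Conclusions

For multiplicative criteria, posterior-guided and reward-biased learning attains every achievable profile of long-run cost rates, including when actions determine the information. The analysis identifies each ingredient of the method. The bias is the target rate, the exploration reward is half the weighted variance of the drift, and the temperature is of order $\sqrt{T/\log K}$.

The algorithm is model-based and solves one ergodic HJB equation per unit time. We have not treated noncompact or hidden states, unbounded coefficients, or unknown volatility. The criterion includes the learning phase, so our lower bounds do not conflict with convergence results for a policy evaluated after training.

## Appendix A. Solvability and Verification Proofs

### Proof of Lemma 1

If $\mathbb M$ is a point, then $\phi_\pi=0$ and $g(\pi)=\min_uH_\pi$, and the claims are immediate. Otherwise fix $q>\dim\mathbb M$, so that $W^{2,q}$ embeds compactly in $C^1$.

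We use three standard facts about $\mathcal L+B\cdot D+k$ with bounded measurable $B$ and $k$:

- Positive solutions satisfy Harnack's inequality.
- Solutions satisfy the $W^{2,q}$ estimate.
- When $k=0$, subsolutions on $\mathbb M$ are constant.

These are Theorems 8.20, 9.11 and 9.6 of Gilbarg and Trudinger (2001), applied in a finite atlas. The constants depend on $B,k$ only through their bounds.

**Step 1: a linear estimate.** Suppose $w\in W^{2,q}$, $w(x_*)=0$, and $\mathcal Lw+B\cdot Dw+f=\lambda$, where $\lambda$ is a constant and $|B|\le B_0$. We claim that

$$|\lambda|+\|w\|_{W^{2,q}}\le C(B_0)\|f\|_\infty. \tag{10}$$

If $|\lambda|>\|f\|_\infty$, then $w$ or $-w$ is a strict subsolution. It is therefore constant, which is a contradiction. Hence $|\lambda|\le\|f\|_\infty$.

If the bound on $w$ failed, there would be solutions with $\|w_j\|_{W^{2,q}}=1$ and $\|f_j\|_\infty\to0$. The $W^{2,q}$ estimate keeps $\|w_j\|_\infty$ away from zero. Along a subsequence, $w_j\to w$ in $C^1$ and weakly in $W^{2,q}$, and $B_j\to B$ weakly-$*$. The limit is a nonzero solution of $\mathcal Lw+B\cdot Dw=0$ with $w(x_*)=0$. This contradicts the maximum principle.

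**Step 2: existence.** Write $\hat H_\pi=\min_uH_\pi$, which is locally Lipschitz in $(x,p)$. For $\phi\in C^1$, let $\mathcal T\phi$ solve

$$\mathcal Lw+\hat H_\pi(x,D\phi)=\text{const},\qquad w(x_*)=0 .$$

The solution exists by the Fredholm alternative. By (10), $\mathcal T$ is continuous and compact on $C^1$.

Suppose $\phi=\tau\mathcal T\phi$ with $0<\tau\le1$. Then $\mathcal L\phi+\tau\hat H_\pi(x,D\phi)=\lambda$ for a constant $\lambda$, and $\phi\in C^2$ by Schauder regularity. Evaluating at the extrema of $\phi$ gives $|\lambda|\le C$. A Borel minimizer gives

$$\hat H_\pi(x,D\phi)=k+B\cdot D\phi+\tfrac12|D\phi|^2,\qquad |B|+|k|\le C .$$

Thus $\psi=e^{\tau\phi}$ solves

$$\mathcal L\psi+\tau B\cdot D\psi+\tau(\tau k-\lambda)\psi=0,\qquad\psi(x_*)=1 .$$

Harnack's inequality and the $W^{2,q}$ estimate give $|\tau D\phi|\le C$. Now apply (10) with drift $\tau(B+D\phi/2)$ and source $\tau k$ to obtain $\|\phi\|_{C^1}\le C$.

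The Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.3) yields a fixed point of $\mathcal T$, which solves (3). The same bounds hold for every normalized solution.

**Step 3: stability and uniqueness.** Let $w=\phi_\pi-\phi_{\pi'}$. On bounded sets, $\hat H_\pi$ is uniformly Lipschitz in $p$. Hence

$$\mathcal Lw+B\cdot Dw+f=g(\pi)-g(\pi'),$$

where $|B|\le C$ and $|f|$ is bounded by the right side of (4). Estimate (10) proves (4). Taking $\pi=\pi'$ proves uniqueness. ∎

### Proof of Theorem 1

Let $\ell^\pi=\pi[\ell]$, and define

$$a_\pi=\beta_\pi+h+D\phi_\pi,\qquad G_\pi(x,u)=H_\pi(x,u,D\phi_\pi)-\hat H_\pi(x,D\phi_\pi)\ge0 .$$

Itô's formula gives

$$d\big(\ell^\pi_t+\phi_\pi(X_t)\big)=a_\pi\cdot dZ_t+\big(c-\tfrac12\pi[|\beta|^2]+\mathcal L\phi_\pi\big)dt .$$

Since $c-\frac12\pi[|\beta|^2]+\frac12|a_\pi|^2=H_\pi(x,u,D\phi_\pi)$, equation (3) yields

$$\ell^\pi_t-\ell^\pi_s+\phi_\pi(X_t)-\phi_\pi(X_s)=(t-s)g(\pi)+\log\mathcal E_{s,t}+\int_s^tG_\pi(X_z,u_z)\,dz. \tag{11}$$

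Here $\mathcal E_{s,t}=\exp\{\int_s^ta_\pi\cdot dZ-\frac12\int_s^t|a_\pi|^2dz\}$. It has conditional mean one under $\mathbb P_0$, because $|a_\pi|\le C$.

By (1), Hölder's inequality and (11),

$$\prod_\theta J^u_T(\theta)^{\pi(\theta)}\ge\mathbb E_0\big[e^{\ell^\pi_T}\big]\ge e^{Tg(\pi)-C}.$$

This is (5). For $\pi=\delta_\theta$ and the feedback $u_\theta$, the last integral in (11) vanishes, which gives the second claim. ∎

## Appendix B. Performance Proofs and Auxiliary Estimates

### Proof of Theorem 2

In this proof, constants other than the bound on $\phi_\pi$ may depend on $b$. Set $y_n^\theta=\ell_n^\theta-nr(\theta)$. The cost $I_n$ is common to all models, so $\pi_n\propto\mu\,e^{\eta y_n}$. Define the potential

$$\Phi_n=\Big(\sum_\theta\mu(\theta)e^{\eta y^\theta_n}\Big)^{1/\eta}\exp\{\phi_{\pi_n}(X_n)\}.$$

**Step 1: one-step decomposition.** Condition on $\mathcal F_n$, and write $\pi=\pi_n$ and $\pi'=\pi_{n+1}$. Put

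$$\Delta_\theta=(y^\theta_{n+1}-y^\theta_n)-\pi[y_{n+1}-y_n],\qquad S=\frac1\eta\log\pi\big[e^{\eta\Delta}\big].$$

Then $\pi[\Delta]=0$, so $S\ge0$ by Jensen's inequality. Also $\pi'(\theta)=\pi(\theta)e^{\eta(\Delta_\theta-S)}$. We have

$$\log\frac{\Phi_{n+1}}{\Phi_n}=\pi[y_{n+1}-y_n]+\phi_\pi(X_{n+1})-\phi_\pi(X_n)+S+(\phi_{\pi'}-\phi_\pi)(X_{n+1}).$$

On $[n,n+1)$ the algorithm makes $G_\pi=0$. By (11) and (4),

$$\frac{\Phi_{n+1}}{\Phi_n}\le e^{g(\pi)-\pi[r]}\,\mathcal E_{n,n+1}\,e^{F},\qquad F:=S+C\|\pi'-\pi\|_1\ge0. \tag{12}$$

Let $\mathbb Q$ be the conditional law with density $\mathcal E_{n,n+1}$. Under $\mathbb Q$, the process $Z$ is a Brownian motion plus the bounded drift $a_\pi$.

**Step 2: the centered increments.** We have

$$\Delta_\theta=\int_n^{n+1}(\beta_\theta-\beta_\pi)\cdot dZ-\frac12\int_n^{n+1}\big(|\beta_\theta|^2-\pi[|\beta|^2]\big)dt-\big(r(\theta)-\pi[r]\big).$$

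Both integrands and the last term are bounded by $C(1-\pi(\theta))$. Therefore

$$\Delta_\theta=(1-\pi(\theta))\,\zeta_\theta,\qquad\mathbb E^{\mathbb Q}e^{4|\zeta_\theta|}\le C. \tag{13}$$

**Step 3: the error term.** Using $\log z\le z-1$, $\pi[\Delta]=0$ and $\eta\le1$,

$$S\le\frac1\eta\,\pi\big[e^{\eta\Delta}-1-\eta\Delta\big]\le\eta\,\pi\big[\Delta^2e^{|\Delta|}\big].$$

Moreover,

$$\|\pi'-\pi\|_1\le\pi\big[|e^{\eta\Delta}-1|\big]+|e^{\eta S}-1|\le2\,\pi\big[|e^{\eta\Delta}-1|\big]\le2\eta\,\pi\big[|\Delta|e^{|\Delta|}\big].$$

It follows that

$$F\le C\eta\sum_\theta\pi(\theta)(1-\pi(\theta))\,e^{2|\zeta_\theta|}.$$

Minkowski's inequality and (13) give $\|F\|_{L^2(\mathbb Q)}\le C\eta\kappa(\pi)$.

The power-mean inequality gives $e^{2S}\le\pi[e^{2\Delta}]$, and $\|\pi'-\pi\|_1\le2$. Hence $\|e^F\|_{L^2(\mathbb Q)}\le C$. Since $e^F\le1+Fe^F$, the Cauchy–Schwarz inequality yields

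$$\mathbb E^{\mathbb Q}e^F\le1+C_b\,\eta\,\kappa(\pi).$$

**Step 4: iteration.** Let $M$ be the maximum in (6). By (12) and Step 3,

$$\mathbb E_0[\Phi_{n+1}\mid\mathcal F_n]\le e^M\Phi_n .$$

Because $\phi_\pi$ is uniformly bounded,

$$\Phi_0\le e^C,\qquad\Phi_T\ge e^{-C}\mu(\theta)^{1/\eta}e^{\ell^\theta_T-Tr(\theta)}.$$

Taking expectations and using (1) proves (6). ∎

### Stability in the Model

**Lemma 2.** *For every policy, $|\log J^u_T(\theta)|\le CT$ and*

$$|\log J^u_T(\theta)-\log J^u_T(\theta')|\le CT\|\theta-\theta'\| .$$

*Proof.* If progressively measurable processes $a,f$ are bounded by $B$, then

$$\Big|\log\mathbb E_0\exp\Big\{\int_0^Ta\cdot dZ+\int_0^Tf\,dt\Big\}\Big|\le(B+B^2/2)T .$$

This proves the first claim, and also the second when $\varepsilon=\|\theta-\theta'\|\ge1$. For $0<\varepsilon<1$, put

$$\varphi(s)=\log\mathbb E_0\exp\big\{\ell_T^\theta+s(\ell^{\theta'}_T-\ell^\theta_T)/\varepsilon\big\}.$$

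The function $\varphi$ is convex, and the preceding bound gives $|\varphi|\le CT$ on $[0,1]$. Hence

$$\varphi(\varepsilon)-\varphi(0)\le\varepsilon(\varphi(1)-\varphi(0))\le CT\varepsilon .$$

Exchanging $\theta$ and $\theta'$ completes the proof. ∎

### Proof of Theorem 3

Necessity follows from (5), since $\pi$ has finite support. Assume now that (7) holds.

**Step 1: regularizing the target.** By (4), there is a constant $C_0$ with

$$g\Big(\sum_ip_i\delta_{\theta_i}\Big)\le g\Big(\sum_ip_i\delta_{\theta_i'}\Big)+C_0\sum_ip_i\|\theta_i-\theta_i'\|. \tag{14}$$

Define $\tilde r(\theta)=\inf_{\theta'}\{r(\theta')+C_0\|\theta-\theta'\|\}$. It is finite because $r\ge g\ge-C$. It is $C_0$-Lipschitz, is at most $r$, and has oscillation at most $2LC_0$. Apply (7) to the first term on the right of (14), and take the infimum over the $\theta'_i$. This shows that $\tilde r$ also satisfies (7).

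**Step 2: the policy.** The space of continuous functions on $\mathbb M\times U$ is separable, so $\Theta$ has a dense sequence $\theta_1,\theta_2,\dots$. Divide time into epochs of lengths $2^j$, $j\ge1$. In epoch $j$, restart Algorithm 1 with $\Theta_0=\{\theta_1,\dots,\theta_j\}$, the uniform prior, the bias $\tilde r$ and $\eta=1/j$.

Fix $i$ and $j\ge i$, and condition on the past at the start of epoch $j$. By Theorem 2, the logarithmic cost in model $\theta_i$ over the first $t$ units of this epoch is at most

$$t\,\tilde r(\theta_i)+j\log j+Ct/j+C .$$

The epochs before the $i$th contribute a constant. By iterated conditioning under $\mathbb P_{\theta_i}$, these bounds add up to

$$\log J_T(\theta_i)\le T\tilde r(\theta_i)+o(T).$$

By Lemma 2, $\limsup_TT^{-1}\log J_T(\theta)$ is Lipschitz in $\theta$, and so is $\tilde r$. The inequality between them therefore extends from the dense sequence to all of $\Theta$. ∎

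### Proof of Theorem 4

By Lemma 2, the oscillation of $r$ is at most $C$. By Theorem 1, $g(\pi)-\pi[r]\le C/T$ for all $\pi$. Thus (6) gives

$$\log J_T(\theta)\le\log J_T^u(\theta)+\eta^{-1}\log K+C\eta T+C .$$

This proves the claim when $\log K\le T$. When $\log K>T$, it follows from the first bound of Lemma 2. ∎

### Proof of Proposition 5

Take $K=T^2$ assets, let $U$ be the unit ball, and let $\beta_i$ be the $i$th unit vector of $\mathbb R^K$. By (9),

$$g(\pi)=-|\beta_\pi|^2-\tfrac12(1-|\beta_\pi|^2)\le-\tfrac12 .$$

Normalize $Y_0=1$, so that $\mathbb E_0Y_T=1$ for every policy. Put $\bar\Lambda=K^{-1}\sum_ie^{Z_T^i-T/2}$ and $Z^*=\max_iZ^i_T$. The Cauchy–Schwarz inequality gives

$$\max_iJ_T^u(i)\ge\mathbb E_0[Y_T^2\bar\Lambda]\ge\frac1{\mathbb E_0[1/\bar\Lambda]}\ge\frac{e^{-T/2}}{K\,\mathbb E_0e^{-Z^*}} .$$

Let $a=\sqrt{T\log T}$. For large $T$, we have $\mathbb P_0(Z^i_T>a)\ge T^{-2/3}$. By independence of the coordinates,

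$$\mathbb E_0e^{-Z^*}\le e^{-a}+\mathbb E_0\big[e^{-Z^1_T}\big]\,\mathbb P_0\Big(\max_{i\ge2}Z^i_T\le a\Big)\le e^{-a}+e^{T/2-(T^2-1)T^{-2/3}}\le2e^{-a}.$$

Therefore $\max_i\log J^u_T(i)\ge-T/2+a-\log(2T^2)$. Since $\sqrt{T\log K}=\sqrt2\,a$, the claim follows for large $T$. ∎

### Proof of Theorem 6

By Theorem 1, regret differs from $\log J^u_T(\theta)-Tg(\theta)$ by at most $C$.

(i) The function $\theta\mapsto g(\theta)+a$ satisfies (7) exactly when $a\ge\mathcal R$. Apply Theorem 3.

(ii) For the lower bound, subtract $T\sum_\theta\pi(\theta)g(\theta)$ from (5) and take the supremum over $\pi$. For the upper bound, apply Theorem 2 on the net with $r(\theta)=g(\theta)$, the uniform prior, and $\eta$ chosen as in Theorem 4. If $N=1$, any $\eta$ works. Lemma 2 and (4) extend the bound from the net to $\Theta$ at an additional cost of $C\varepsilon T$.

(iii) Use $r(\theta)=g(\theta)$, the uniform prior and $\eta=\min\{1,\delta/C_b\}$. By (8), the maximum in (6) is nonpositive. ∎

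### Proof of Proposition 7

(i) Let $\pi=(1-\varepsilon)\delta_\theta+\varepsilon\delta_{\theta'}$ and $e=\beta_{\theta'}-\beta_\theta$. Then

$$H_\pi(x,u,p)=H_\theta(x,u,p)+\varepsilon\,e\cdot(h+p)-\tfrac12\varepsilon(1-\varepsilon)|e|^2 .$$

At a minimum point of $\phi_\pi-\phi_\theta$, the gradients agree and $\mathcal L\phi_\pi\ge\mathcal L\phi_\theta$. Evaluating (3) there gives

$$g(\pi)\ge g(\theta)+\min_{x,u}\big\{G_\theta(x,u)-C\varepsilon|e(x,u)|\big\}.$$

The continuous function $e$ vanishes wherever $G_\theta$ does. By compactness, $G_\theta$ has a positive lower bound on $\{|e|\ge\alpha\}$ for each $\alpha>0$. The minimum above is therefore at least $-C\varepsilon\alpha$ for small $\varepsilon$. Since $\alpha$ is arbitrary, $g(\pi)\ge g(\theta)-o(\varepsilon)$. Consequently,

$$\mathcal R\ge\varepsilon\big(g(\theta)-g(\theta')\big)-o(\varepsilon)>0$$

for small $\varepsilon$.

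(ii) Here constants may depend on $\Theta$, but not on $\pi$ or on $\gamma\in(0,1]$. Apply (10) to (3) with drift $\beta_\theta+D\phi_\theta/2$ and source $\gamma c$. This gives $|g(\theta)|+\|D\phi_\theta\|_\infty\le C\gamma$ for every model.

Given $\pi$, let $\theta$ be a heaviest atom, and put $\varepsilon=1-\pi(\theta)$ and $w=\phi_\pi-\phi_\theta$. Use the action $u_\theta(x)$ in both HJB equations and subtract. We obtain

$$g(\pi)-g(\theta)\le\mathcal Lw+B\cdot Dw+C\gamma\varepsilon-\tfrac12v_\pi(x,u_\theta(x)), \tag{15}$$

where $B=\beta_\pi+\frac12(D\phi_\pi+D\phi_\theta)$ is bounded.

By the hypothesis and compactness, there are $c_1>0$ and nonempty open sets $O_{\theta'}$ on which $|\beta_{\theta'}-\beta_\theta|^2\ge c_1$ for every action. Hence

$$v_\pi\ge\pi(\theta)\sum_{\theta'}\pi(\theta')|\beta_{\theta'}-\beta_\theta|^2\ge\frac{c_1}{|\Theta|}\sum_{\theta'\ne\theta}\pi(\theta')\mathbf 1_{O_{\theta'}} .$$

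Under $\mathbb P_0$, the probability that $X_1\in O_{\theta'}$ is bounded below uniformly in $X_0$, because the heat kernel is positive and continuous. By Girsanov's theorem and the Cauchy–Schwarz inequality, the same holds when $Z$ has drift $B(X)$. For this diffusion, the probability that $X_t\in O_{\theta'}$ is thus bounded below for all $t\ge1$.

Average (15) along this diffusion over $[0,T]$ and let $T\to\infty$. The terms in $w$ disappear, leaving

$$g(\pi)-g(\theta)\le(C\gamma-c_2)\varepsilon$$

for some $c_2>0$. Finally, $|g(\theta)-\sum_{\theta'}\pi(\theta')g(\theta')|\le C\gamma\varepsilon$ and $\kappa(\pi)\le2\varepsilon$. This proves (8) for small $\gamma$. ∎

### Proof of Proposition 8

For known $\Gamma$, equation (9) gives

$$g(\pi)=-\frac{\pi[\rho]^2}{1+2\Gamma}-\frac12\operatorname{Var}_\pi(\rho).$$

Therefore

$$g(\pi)-\sum_\rho\pi(\rho)g(\rho)=\Big(\frac1{1+2\Gamma}-\frac12\Big)\operatorname{Var}_\pi(\rho).$$

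The variance ranges over $[0,(\rho_+-\rho_-)^2/4]$, which proves the formula.

For the second claim, take an interior point $\theta=(\rho,\Gamma)$ with $\rho\ne0$. Its unique optimal action $u_\theta=\rho/(1+2\Gamma)$ is nonzero and interior to $U$. For small $\varepsilon>0$, the model $\theta'=(\rho+\varepsilon u_\theta,\Gamma+\varepsilon)$ belongs to $\Theta$ and has the same drift as $\theta$ at $u_\theta$. Its Hamiltonian has value $g(\theta)$ and derivative $2\varepsilon u_\theta\neq0$ at that action. Hence $g(\theta')<g(\theta)$, and Proposition 7(i) applies. ∎

### Proof of Proposition 9

Write the exposure as $se$, with size $s\in[s_0,R]$ and a unit vector $e$. When $s_0>0$, observing wealth is equivalent to observing the scalar signal

$$dZ=e\cdot\rho\,dt+dW,\qquad dY=-sY\,dZ .$$

When $s_0=0$, this model also supplies a signal at zero exposure. It then contains every wealth-only policy, so its lower bounds apply to them.

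Let $\bar\rho$ and $\Sigma$ be the mean and covariance of $\pi$. For $s_0=0$,

$$g(\pi)=\min_{s,e}\Big\{s^2-2s\,e\cdot\bar\rho-\tfrac12e^\top\Sigma e\Big\}=-\lambda_{\max}\big(\bar\rho\bar\rho^\top+\tfrac12\Sigma\big)\le-\frac1{2m}\pi\big[|\rho|^2\big].$$

The last step bounds the largest eigenvalue below by the trace divided by $m$. Requiring $s\ge s_0$ increases $g(\pi)$ by at most $s_0^2$. Theorem 3, with $0<s_0^2\le\varepsilon$, proves the first claim.

For the converse, let $\pi$ be uniform on the points $\pm ae_i$, where $e_1,\dots,e_m$ is the standard basis. Then $\bar\rho=0$ and $\Sigma=(a^2/m)\,\mathrm{Id}$, so $g(\pi)=-a^2/(2m)$. Theorem 1 completes the proof. ∎
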